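\documentclass[a4paper,12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Tan}{\operatorname{Tan}}
\newcommand{\Eq}{\operatorname{Eq}}
\newcommand{\Rel}{\operatorname{Rel}}
\newcommand{\Nash}{\operatorname{Nash}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Ergodic Nash Equilibria in\\ Ergodic and Thermodynamic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T_i:X_i\to X_i$, $1\le i\le N$, $N\ge2$, be continuous maps of compact metric spaces, none of them uniquely ergodic. In the games introduced by Souza, player $i$ chooses a $T_i$-invariant measure $\mu_i$ and receives
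$$\int A_i\,d\mu_1\cdots d\mu_N+\theta_i h(\mu_i).$$
Here $\theta_i\ge0$, and $T_i$ has finite entropy if $\theta_i>0$. We determine exactly when a generic game with continuous potentials has a Nash equilibrium made of ergodic measures. This happens if and only if, for each player, the ergodic measures are entropy dense (dense, if $\theta_i=0$) and a generic potential has an equilibrium state. In that case the Nash equilibria of a generic game form a Cantor set, and all of them are ergodic and strict. Upper semicontinuity of entropy is not required: the result applies to all topologically mixing $C^r$ interval maps, $r>1$. We also give a sharp condition for every game with Lipschitz potentials to have a Nash equilibrium. An example shows that, for Lipschitz potentials, the existence of best responses is not enough.
\end{abstract}

\section{Introduction}

In an ergodic game each player controls a continuous map $T_i:X_i\to X_i$ and uses its invariant measures as strategies. The payoff of player $i$ is the integral of a potential $A_i$ against the product of the chosen measures. In a thermodynamic game each player also receives the entropy of his own measure. We treat both models together, with payoffs
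\begin{equation}\label{payoff}
\varphi_i(\mu_1,\dots,\mu_N)=\int A_i\,d\mu_1\cdots d\mu_N+\theta_i h(\mu_i),\qquad \theta_i\ge0,
\end{equation}
where $T_i$ has finite topological entropy whenever $\theta_i>0$.

These games were introduced by Souza \cite{So}, who proved two existence theorems. Ergodic games with Lipschitz potentials have a Nash equilibrium. So do thermodynamic games over full shifts, or mixing expanding maps, when the potentials are Lipschitz and satisfy
\begin{equation}\label{mixed}
|A_i(x,y)-A_i(x',y)-A_i(x,y')+A_i(x',y')|\le C\,d(x,x')\,d(y,y').
\end{equation}
The fixed point argument of \cite{So} extends routinely to continuous potentials and upper semicontinuous entropy; we recall this in section \ref{sec:setup}. Mendico \cite{Me} has a related existence theorem for Mather measures. The thermodynamic game of \cite{BPL} is a different, zero-sum game, attached to a nonlinear pressure.

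The fixed point argument has two limitations. First, it depends on convexity, and does not say whether the equilibrium measures can be taken ergodic. Ergodic measures are the pure strategies of these games, since every other strategy is a lottery among them. Second, it does not apply when entropy fails to be upper semicontinuous, as happens for some maps of finite smoothness.

Our main result (theorems \ref{thm:main} and \ref{thm:cantor}) removes both limitations for generic games. \emph{Generic} always refers to a residual set in the uniform norm. Suppose that no $T_i$ is uniquely ergodic. Then a generic game has an ergodic Nash equilibrium if and only if every player satisfies two conditions:
\begin{itemize}
\item the ergodic measures are entropy dense (only dense, if $\theta_i=0$);
\item a generic continuous potential has an equilibrium state.
\end{itemize}
Under these conditions the equilibria of a generic game form a Cantor set, and every one of them is ergodic and strict. By contrast, a generic finite game has finitely many equilibria \cite{Wi}, and none of them need be pure. The conditions hold for full shifts. They also hold for every topologically mixing $C^r$ interval map with $r>1$, although for some of these maps even the thermodynamic game with zero potentials has no equilibrium.

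The main step is a transfer principle (theorem \ref{thm:transfer}). Under the first condition, given any residual set of potentials, the potentials that the players face at \emph{every} equilibrium of a generic game belong to that set. For the problem of a single player, a transfer principle between generic measures and generic potentials is due to Morris \cite{Mo}. The new difficulty in a game is that the potentials are determined by a fixed point equation, whose solutions move and multiply under perturbation. We overcome it by making the players' best responses encode the variables of a polynomial map with finitely many fixed points. The general idea of imitating a map by a perturbation of payoffs appears, for finite games with duplicated strategies, in Govindan and Wilson \cite{GW}.

We also consider \emph{all} games with Lipschitz potentials. Theorem \ref{thm:lip} gives a condition on the dynamics that guarantees an equilibrium in each of them. It is strictly weaker than upper semicontinuity of entropy, so the theorem contains both existence theorems of \cite{So}. The condition is also necessary, already for games against the full shift that satisfy \eqref{mixed}.

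Section \ref{sec:setup} contains the definitions. In section \ref{sec:transfer} we prove the transfer principle, and in section \ref{sec:main} the criterion for ergodic equilibria. Section \ref{sec:unique} shows that the equilibria form a Cantor set. The last section treats Lipschitz potentials and ends with an example.

\section{Ergodic theory and games}\label{sec:setup}

We begin with one player. Let $T:X\to X$ be a continuous map of a compact metric space. Let $M$ be the set of Borel probability measures, with the weak-* topology, and let $K\subset M$ be the compact convex set of invariant ones. We write $\mu(f)=\int f\,d\mu$, and $\|\cdot\|$ denotes the uniform norm or its dual norm. Fix functions $g_1,g_2,\dots$ spanning a dense subspace of $C(X)$, with uniform norms and Lipschitz constants at most $1$. The Hilbertian norm
$$|\alpha|^2=\sum_{k\ge1}2^{-k}\alpha(g_k)^2$$
on signed measures metrizes $M$, and $|\mu|\le1$ on $M$.

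Given $\theta\ge0$, put $H=0$ if $\theta=0$. If $\theta>0$, put $H=\theta h$ and assume that $T$ has finite topological entropy. Thus $H$ is a bounded, nonnegative, affine Borel function on $K$. Its upper semicontinuous envelope
$$\hat H(\mu)=\max\Big\{\limsup_n H(\mu_n):\ \mu_n\in K,\ \mu_n\to\mu\Big\}$$
is concave. For $f\in C(X)$ define
\begin{align*}
P(f)&=\sup_{\mu\in K}\big(H(\mu)+\mu(f)\big)=\max_{\mu\in K}\big(\hat H(\mu)+\mu(f)\big),\\
\Eq(f)&=\{\mu\in K: H(\mu)+\mu(f)=P(f)\},\\
\Tan(f)&=\{\mu\in K: \hat H(\mu)+\mu(f)=P(f)\}.
\end{align*}
The function $P$ is convex and $1$-Lipschitz. The elements of $\Eq(f)$ are the \emph{equilibrium states} of $f$; for $\theta=0$ they are its maximizing measures. This set may be empty. The set $\Tan(f)\supset\Eq(f)$ consists of the limits of maximizing sequences, and is nonempty, compact and convex. By convex duality it is the subdifferential of $P$ at $f$ (see \cite{Wa,BCMV}). Since $\hat H$ is upper semicontinuous, $\Tan$ has \emph{closed graph}:
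\begin{equation}\label{closed}
f_n\to f,\quad \mu_n\to\mu,\quad \mu_n\in\Tan(f_n)\quad\Longrightarrow\quad\mu\in\Tan(f).
\end{equation}
We call $\mu\in K$ \emph{$\eta$-optimal} for $f$ if $H(\mu)+\mu(f)>P(f)-\eta$.

Now take $N\ge2$ players $(X_i,T_i,\theta_i)$. The objects above receive an index $i$, which we omit when it is clear. Put
$$\mathbf M=\prod_i M_i,\qquad \mathbf K=\prod_i K_i,\qquad \cC=\prod_i C(X_i),\qquad \cG=C\Big(\prod_i X_i\Big)^N,$$
with maximum norms on products. A \emph{game} is an element $A=(A_i)$ of $\cG$, with payoffs \eqref{payoff}. The potential faced by player $i$ at $\mu\in\mathbf M$ is
$$\psi_i^A(\mu)(x_i)=\int A_i(x_1,\dots,x_N)\prod_{j\ne i}d\mu_j(x_j).$$
The map $(A,\mu)\mapsto\psi^A(\mu)\in\cC$ is continuous. To see this, approximate $A_i$ uniformly by finite sums of products of functions of one variable. The set of best responses of player $i$ is $\Eq(\psi_i^A(\mu))$.

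\begin{definition}
A point $\mu\in\mathbf K$ is a \emph{Nash equilibrium} of $A$ if $\mu_i\in\Eq(\psi_i^A(\mu))$ for all $i$. It is \emph{ergodic} if every $\mu_i$ is ergodic, and \emph{strict} if $\Eq(\psi_i^A(\mu))=\{\mu_i\}$ for all $i$. We write $\Nash(A)$ for the set of Nash equilibria.
\end{definition}

In the proofs we allow a nonlinear dependence on the opponents.

\begin{definition}
A \emph{nonlinear game} is a continuous map $w=(w_i):\mathbf M\to\cC$ such that $w_i(\mu)$ does not depend on $\mu_i$. Its set of \emph{relaxed equilibria} is
$$\Rel(w)=\{\mu\in\mathbf K:\mu_i\in\Tan(w_i(\mu))\text{ for all }i\}.$$
We put $S(w)=w(\Rel(w))\subset\cC$. For $A\in\cG$ we write $\Rel(A)=\Rel(\psi^A)$ and $S(A)=S(\psi^A)$.
\end{definition}

We use the Kakutani--Fan--Glicksberg theorem \cite{Gl}. It says that a set-valued map from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point, provided it has closed graph and nonempty convex values.

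\begin{lemma}\label{lem:rel}
The sets $\Rel(w)$ and $S(w)$ are nonempty and compact. If $O\subset\cC$ is open, then $\{A\in\cG:S(A)\subset O\}$ is open.
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{closed} and the fixed point theorem, applied to $\mu\mapsto\prod_i\Tan(w_i(\mu))$. Suppose that $A^k\to A$, $\mu^k\in\Rel(A^k)$ and $\psi^{A^k}(\mu^k)\notin O$. Any accumulation point $\mu$ of $(\mu^k)$ lies in $\Rel(A)$ by \eqref{closed}, and $\psi^A(\mu)\notin O$.
\end{proof}

We always have $\Nash(A)\subset\Rel(A)$. If all the $H_i$ are upper semicontinuous, the two sets coincide. This is the routine extension of \cite{So} mentioned in the introduction.

The two conditions on a player that appear in the main result are the following.
\begin{itemize}
\item[(D)] For every $\mu\in K$ there are ergodic measures $e_n\to\mu$ with $\liminf H(e_n)\ge H(\mu)$.
\item[(E)] The set $\{f\in C(X):\Eq(f)\ne\emptyset\}$ is residual.
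\end{itemize}
For $\theta>0$, (D) is entropy density in the sense of \cite{PS}. For $\theta=0$, (D) says that the ergodic measures are dense, and (E) is automatic. By a diagonal argument, (D) implies that
\begin{equation}\label{D}
\text{for every $\mu\in K$ there are ergodic $e_n\to\mu$ with $H(e_n)\to\hat H(\mu)$.}
\end{equation}

A uniquely ergodic player has a single strategy and can be removed from the game. \emph{In sections \ref{sec:transfer}, \ref{sec:main} and \ref{sec:unique} we assume that no player is uniquely ergodic.}

\section{Ergodic optimization and generic games}\label{sec:transfer}

In this section we reduce generic games to generic optimization problems for one player.

\begin{theorem}\label{thm:transfer}
Suppose that every player satisfies {\rm(D)} and none is uniquely ergodic. Let $R\subset\cC$ be residual. Then, for a generic game $A$, the compact set $S(A)$ is totally disconnected and contained in $R$.
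\end{theorem}

The first three lemmas concern one player. Let
$$\cE_n(x)=\frac1n\sum_{k=0}^{n-1}\delta_{T^kx},\qquad q_n(x)=|\cE_n(x)|^2,\qquad \Var_n(\mu)=\int|\cE_n(x)-\mu|^2\,d\mu(x).$$
Every $\mu\in K$ satisfies $\mu=\int\cE_n\,d\mu$, and therefore
\begin{equation}\label{var}
\mu(q_n)=|\mu|^2+\Var_n(\mu).
\end{equation}
If $e$ is ergodic, then $\cE_n\to e$ almost everywhere, so $\Var_n(e)\to0$.

\begin{lemma}\label{lem:markers}
\begin{enumerate}
\item[a)] Let $e^1,\dots,e^m$ be distinct ergodic measures, let $U\subset M$ be a neighbourhood of all of them, and let $\eta>0$. There are $n\ge1$ and continuous $u^a:X\to[0,1]$ such that $\sum_au^a\le1$, $e^a(u^a)>1-\eta$, and $\cE_n(x)\in U$ whenever $u^a(x)>0$.
\item[b)] Assume {\rm(D)}, and let $\mu\in\Tan(f)$ and $\eta>0$. Every neighbourhood of $\mu$ contains infinitely many ergodic measures that are $\eta$-optimal for $f$.
\end{enumerate}
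\end{lemma}

\begin{proof}
(a) Take continuous $\chi^a:M\to[0,1]$ with disjoint supports contained in $U$ and $\chi^a(e^a)=1$. Put $u^a=\chi^a\circ\cE_n$ with $n$ large.

(b) Choose $\nu\in K\setminus\{\mu\}$. For small $t>0$ the distinct measures $\mu_t=(1-t)\mu+t\nu$ lie in the interior of the neighbourhood. By concavity they satisfy $\hat H(\mu_t)+\mu_t(f)>P(f)-\eta$. Apply \eqref{D} to any finite number of them, in disjoint neighbourhoods.
\end{proof}

The next lemma uses $q_n$ to penalize lotteries. Related functionals of ergodic averages are used in mean-field theory; see the $\Delta$-functionals of \cite{BPL}.

\begin{lemma}\label{lem:penalty}
Assume {\rm(D)}. Let $\cK\subset C(X)$ be compact and let $\delta,\eps>0$. For all large $n$ and every $f\in\cK$, the set $\Tan(f-\delta q_n)$ has diameter less than $\eps$, and $\Var_n<\eps$ on it.
\end{lemma}

\begin{proof}
Put $Q(f)=\max_{\mu\in K}\big(\hat H(\mu)+\mu(f)-\delta|\mu|^2\big)$. By \eqref{var}, every $\mu\in\Tan(f-\delta q_n)$ satisfies
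\begin{equation}\label{gap}
0\le\delta\Var_n(\mu)\le Q(f)-P(f-\delta q_n).
\end{equation}
For each ergodic $e$ we have
$$\liminf_nP(f-\delta q_n)\ge H(e)+e(f)-\delta|e|^2 .$$
By \eqref{D}, the supremum of the right side is $Q(f)$. Hence $P(f-\delta q_n)\to Q(f)$. All these functions of $f$ are $1$-Lipschitz, so the convergence is uniform on $\cK$. By \eqref{gap}, the variances tend to zero uniformly.

If $\mu,\nu\in\Tan(f-\delta q_n)$, their midpoint lies in the same set. By \eqref{var},
$$\Var_n\Big(\frac{\mu+\nu}2\Big)=\frac{\Var_n(\mu)+\Var_n(\nu)}2+\frac{|\mu-\nu|^2}4 .$$
Thus the diameters also tend to zero uniformly.
\end{proof}

Let $B$ be a compact metric space. We call a continuous map $W:B\to C(X)$ a \emph{code} if $\Tan(W(p))$ is a single measure $\tau_W(p)$ for every $p\in B$, and $\tau_W$ is injective. By \eqref{closed}, $\tau_W$ is then a homeomorphism onto its image. So the opponents can recover $p$ from the player's response.

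The uniqueness assertion in the next lemma is in the spirit of Israel's theorem on generic phase diagrams \cite{Is}; see also \cite{Co,PM}.

\begin{lemma}\label{lem:code}
Assume {\rm(D)}. The codes form a residual subset of $C(B,C(X))$.
\end{lemma}

\begin{proof}
For $\eps>0$ consider the following two properties of $W$:
\begin{itemize}
\item[(i)] $\diam\Tan(W(p))<\eps$ for all $p$;
\item[(ii)] $\Tan(W(p))\cap\Tan(W(p'))=\emptyset$ whenever $d(p,p')\ge\eps$.
\end{itemize}
Both are open, by \eqref{closed} and the compactness of $B$ and $K$. It suffices to show that both are dense. For (i), replace $W$ by $W-\delta q_n$ and use lemma \ref{lem:penalty} with $\cK=W(B)$.

For (ii), fix $W$ and $\delta>0$. Choose $0<\rho<\eps/4$ such that $\|W(p)-W(p')\|\le\delta/12$ when $d(p,p')\le\rho$. Let $p^1,\dots,p^m$ be $\rho$-dense in $B$. By lemma \ref{lem:markers}(b) there are distinct ergodic measures $e^a$, with $e^a$ being $\delta/12$-optimal for $W(p^a)$. Then $e^a$ is $\delta/4$-optimal for $W(p)$ whenever $d(p,p^a)\le\rho$.

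Take $u^a$ from lemma \ref{lem:markers}(a), with $e^a(u^a)>7/8$. Take continuous $\chi^a:B\to[0,1]$, equal to $1$ where $d(p,p^a)\le\rho$ and to $0$ where $d(p,p^a)\ge2\rho$. Define
$$v_p=\sum_a\chi^a(p)u^a,\qquad W'(p)=W(p)+\delta v_p .$$
Then $\|W'-W\|\le\delta$. Let $\mu\in\Tan(W'(p))$. Testing with an $e^a$ such that $d(p,p^a)\le\rho$, we obtain
$$P(W(p))+\delta\mu(v_p)\ \ge\ P(W'(p))\ >\ P(W(p))-\frac\delta4+\frac{7\delta}8 .$$
So $\mu(v_p)>1/2$. If $d(p,p')\ge\eps$, no $\chi^a$ is positive at both points, and hence $v_p+v_{p'}\le1$. Therefore $W'$ satisfies (ii).
\end{proof}

We return to $N$ players and first work among nonlinear games.

\begin{lemma}\label{lem:finite}
Suppose that every player satisfies {\rm(D)}. Let $R\subset\cC$ be residual, $A\in\cG$ and $r>0$. There is a nonlinear game $w$ with $\|w-\psi^A\|<r$ such that $S(w)$ is a finite subset of $R$.
\end{lemma}

\begin{proof}
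\emph{Step 1: a polynomial map.} Approximate the $A_i$ by finite sums of products. This gives a nonlinear game $\phi$ with $\|\phi-\psi^A\|<r/4$, such that $\phi_i$ takes values in a nonzero finite-dimensional subspace $V_i\subset C(X_i)$. Let $B_i\subset V_i$ be the closed ball with centre $0$ and radius $\|\phi\|+r$. Put $V=\prod V_i$ and $B=\prod B_i$.

By lemma \ref{lem:code} there are codes $W_i^0:B_i\to C(X_i)$ with $\|W_i^0(p_i)-p_i\|<r/4$ on $B_i$. Let $\tau^0:B\to\mathbf K$ be the product of the maps $\tau_{W_i^0}$. The function $\phi_i\circ\tau^0$ does not depend on $p_i$. So there is a polynomial map $\Phi:V\to V$, with $\Phi_i$ independent of $p_i$, such that
$$\|\Phi-\phi\circ\tau^0\|<r/4\quad\text{on }B.$$
By Sard's theorem, after adding a small constant to $\Phi$ we may assume that $0$ is a regular value of $p\mapsto p-\Phi(p)$. The set $F$ of fixed points of $\Phi$ in $B$ is then finite.

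\emph{Step 2: a generic code.} For $W=(W_i)\in\prod_iC(B_i,C(X_i))$, write $W(p)=(W_i(p_i))_i$. For fixed $p$, the map $W\mapsto W(p)\in\cC$ is a bounded linear surjection. It is therefore open, and the preimage of $R$ is residual. Hence, arbitrarily near $W^0$, there is a tuple of codes $W$ with $W(F)\subset R$.

Let $\tau$ be the product of the maps $\tau_{W_i}$. By \eqref{closed} and compactness, $\tau\to\tau^0$ uniformly as $W\to W^0$. So we can also require
$$\|W(p)-p\|<r/4,\qquad \|\Phi(p)-\phi(\tau(p))\|<r/4\qquad(p\in B).$$

\emph{Step 3: decoding.} On the compact set $\prod_{j\ne i}\tau_j(B_j)$, the function $\Phi_i\circ\tau^{-1}-\phi_i$ is well defined and continuous. Its values lie in the ball of radius $r/4$ in $V_i$. By Tietze's theorem, followed by the radial retraction onto that ball, it extends to $\prod_{j\ne i}M_j$ with norm at most $r/4$. Adding $\phi_i$, we get a continuous map $\tilde\phi_i:\mathbf M\to B_i$, independent of $\mu_i$. Together these maps satisfy
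$$\tilde\phi\circ\tau=\Phi\ \text{ on }B,\qquad\|\tilde\phi-\phi\|\le r/4 .$$

Put $w=W\circ\tilde\phi$. Then $\|w-\psi^A\|<r$. Let $\mu\in\Rel(w)$ and $p=\tilde\phi(\mu)$. Since $\mu_i\in\Tan(W_i(p_i))$ for all $i$, we have $\mu=\tau(p)$. Thus $p=\tilde\phi(\tau(p))=\Phi(p)$, and so $S(w)\subset W(F)$.
\end{proof}

The last lemma brings us back to games of the form \eqref{payoff}.

\begin{lemma}\label{lem:simulate}
Suppose that every player satisfies {\rm(D)}. Let $A\in\cG$, let $w$ be a nonlinear game with $\|w-\psi^A\|<r$, and let $O\subset\cC$ be an open set containing $S(w)$. There is $A'\in\cG$ with $\|A'-A\|<r$ and $S(A')\subset O$.
\end{lemma}

\begin{proof}
Put $b=w-\psi^A$, and write $\cE_n(x)=(\cE_n(x_j))_j\in\mathbf M$. For $0<\delta<r-\|b\|$ define
$$A_i^{\delta,n}(x)=A_i(x)+b_i(\cE_n(x))(x_i)-\delta q_n(x_i).$$
Then $\|A^{\delta,n}-A\|<r$. The element $b_i(\cE_n(x))\in C(X_i)$ does not depend on $x_i$. Hence
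\begin{equation}\label{effective}
\psi_i^{A^{\delta,n}}(\mu)=\psi_i^A(\mu)+\int b_i(\cE_n(x))\prod_{j\ne i}d\mu_j(x_j)-\delta q_n .
\end{equation}
The sum of the first two terms belongs to
$$\cK_i=\psi_i^A(\mathbf M)+\overline{\operatorname{conv}}\;b_i(\mathbf M),$$
which is compact and does not depend on $n$.

Fix $\delta$. By lemma \ref{lem:penalty}, $\max_j\Var_n(\mu_j)\to0$ as $n\to\infty$, uniformly over $\mu\in\Rel(A^{\delta,n})$. By Chebyshev's inequality and the uniform continuity of $b_i$, the integral in \eqref{effective} is then uniformly close to $b_i(\mu)$. So we can choose $n$ such that the game $A^\delta=A^{\delta,n}$ satisfies
$$\|\psi^{A^\delta}(\mu)-w(\mu)\|\le2\delta\qquad\text{for all }\mu\in\Rel(A^\delta).$$

We claim that $S(A^\delta)\subset O$ for small $\delta$. Otherwise there are $\delta_k\to0$ and $\mu^k\in\Rel(A^{\delta_k})$ with $\mu^k\to\mu$ and $\psi^{A^{\delta_k}}(\mu^k)\notin O$. These potentials converge to $w(\mu)$, so $w(\mu)\notin O$. But $\mu\in\Rel(w)$ by \eqref{closed}, a contradiction.
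\end{proof}

\begin{proof}[Proof of theorem \ref{thm:transfer}]
Let $R\supset\bigcap_kO_k$, with each $O_k$ open and dense. Let $\cG_k$ be the set of games $A$ for which $S(A)$ is covered by finitely many pairwise disjoint open subsets of $O_k$, each of diameter less than $1/k$. By lemma \ref{lem:rel}, $\cG_k$ is open.

It is also dense. Given $A$ and $r$, lemma \ref{lem:finite} provides $w$ with $S(w)$ a finite subset of $O_k$. Cover $S(w)$ by small disjoint open balls in $O_k$, and apply lemma \ref{lem:simulate} to their union.

Every game in $\bigcap_k\cG_k$ has the required properties.
\end{proof}

Any property of generic one-player problems now holds at all the equilibria of a generic game. For example, on a full shift the maximizing measure of a generic continuous function is unique, fully supported and of zero entropy \cite{BJ,Br,Mo}. This gives the following.

\begin{corollary}
Suppose that all $\theta_i=0$ and all $T_i$ are full shifts on at least two symbols. For a generic game, every strategy in every Nash equilibrium is ergodic, fully supported and of zero entropy.
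\end{corollary}

\section{Thermodynamic formalism and generic games}\label{sec:main}

We now prove the existence theorem. No continuity of the entropy is assumed.

\begin{theorem}\label{thm:main}
Consider $N\ge2$ players, none uniquely ergodic, with finite topological entropy whenever $\theta_i>0$. The following are equivalent.
\begin{enumerate}
\item[a)] A generic game has an ergodic Nash equilibrium.
\item[b)] For a generic game, $\Nash(A)=\Rel(A)\ne\emptyset$, and every Nash equilibrium is ergodic and strict.
\item[c)] Every player satisfies {\rm(D)} and {\rm(E)}.
\end{enumerate}
Moreover, {\rm(E)} follows from {\rm(D)} for any player whose function $H$ is of Baire class one.
\end{theorem}

We need two lemmas. The first shows that (D) is necessary.

\begin{lemma}\label{lem:necessary}
If some player does not satisfy {\rm(D)}, there is a nonempty open set of games with no ergodic Nash equilibrium.
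\end{lemma}

\begin{proof}
We first number the players so that the following holds for some $m$. Player $2$ has at least $m$ ergodic measures, and there are $\mu_0\in K_1$, $c>0$ and $f_1,\dots,f_m\in C(X_1)$, with $\mu_0(f_k)=0$, such that
\begin{equation}\label{separate}
H_1(e)+\min_ke(f_k)\le H_1(\mu_0)-c\qquad\text{for every ergodic }e\in K_1 .
\end{equation}

Suppose first that some player has only finitely many ergodic measures, and call him player $1$. Choose $f$ such that $\mu(f)$ is not constant on $K_1$. Choose $\mu_0$ such that $\mu_0(f)\ne e(f)$ for every ergodic $e$. Then \eqref{separate} holds with $m=2$ and large multiples of $\pm(f-\mu_0(f))$.

Otherwise all players have infinitely many ergodic measures. Let player $1$ violate (D) at $\mu_0$. There are $c>0$ and a neighbourhood $U$ of $\mu_0$ such that $H_1(e)\le H_1(\mu_0)-c$ for all ergodic $e\in U$. Choose a finite family $(f_k)$, closed under change of sign, with $\mu_0(f_k)=0$ and
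$$\min_k\mu(f_k)\le-\sup H_1-c\qquad\text{for }\mu\notin U.$$
This is possible by the definition of the weak-* topology, and it gives \eqref{separate}.

Now take distinct ergodic $\nu^1,\dots,\nu^m\in K_2$, and functions $u^k$ from lemma \ref{lem:markers}(a) with $\nu^k(u^k)>1-\eta$. Increasing $u^1$, we may assume that $\sum_ku^k=1$. For $\lambda>0$ put
$$A_1=\sum_kf_k(x_1)u^k(x_2),\qquad A_2=-\lambda A_1,\qquad A_i=0\quad(i>2).$$
Let $\mu$ be a Nash equilibrium of a game within distance $\eta$ of $A$, and put $I=\int A_1\,d\mu_1d\mu_2$. Player $1$ does not gain by moving to $\mu_0$, and player $2$ does not gain by moving to any $\nu^k$. Therefore
\begin{align*}
H_1(\mu_1)+I&\ge H_1(\mu_0)-2\eta,\\
I&\le\min_k\mu_1(f_k)+2\eta\max_k\|f_k\|+\frac{\sup H_2+2\eta}{\lambda}.
\end{align*}
If $\eta$ is small and $\lambda$ is large, these inequalities and \eqref{separate} show that $\mu_1$ is not ergodic.
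\end{proof}

For the second lemma we use the Br\o ndsted--Rockafellar theorem \cite{BR}. Applied to the convex function $P$, it says the following. If $\mu$ is $\eta$-optimal for $f$, there are $f'\in C(X)$ and $\nu\in\Tan(f')$ with
\begin{equation}\label{BR}
\|f'-f\|\le\sqrt\eta,\qquad\|\nu-\mu\|\le\sqrt\eta .
\end{equation}
We also use the estimate
\begin{equation}\label{normcont}
|H(\mu)-H(\nu)|\le(\sup H)\,\|\mu-\nu\|\qquad(\mu,\nu\in K).
\end{equation}
To verify it, note that $T_*(\mu\wedge\nu)\le\mu\wedge\nu$, and equality holds because the masses agree. So $\mu$ and $\nu$ have a common invariant part of mass $1-\|\mu-\nu\|/2$. Since $H$ is affine, \eqref{normcont} follows.

\begin{lemma}\label{lem:baire}
If a player satisfies {\rm(D)} and $H$ is of Baire class one, then the player satisfies {\rm(E)}.
\end{lemma}

\begin{proof}
Fix $\eps>0$ and a nonempty open set $O\subset C(X)$. It suffices to find a nonempty open $O'\subset O$ such that $\hat H-H\le\eps$ on $\Tan(g)$ for every $g\in O'$. Indeed, letting $\eps=1/k$, we then get $\Tan(g)=\Eq(g)$ for generic $g$.

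Let $Z$ be the closure of $\bigcup_{f\in O}\Tan(f)$. By Baire's theorem, $H|_Z$ has a point of continuity. So there is an open set $U\subset K$, meeting $Z$, such that $H$ oscillates by at most $\eps$ on $U\cap Z$. Put
$$O'=\{g\in O:\Tan(g)\subset U\}.$$
This set is open by \eqref{closed}.

To see that it is nonempty, take $f\in O$ and $\mu\in\Tan(f)\cap U$. For a small fixed $\delta>0$, all the functions $f_n=f-\delta|\cE_n-\mu|^2$ belong to $O$. For every ergodic $e$,
$$\liminf_nP(f_n)\ge H(e)+e(f)-\delta|e-\mu|^2 .$$
By \eqref{D}, it follows that $\liminf P(f_n)\ge P(f)$. On the other hand, Jensen's inequality gives
$$P(f_n)\le P(f)-\delta|\nu-\mu|^2\qquad\text{for all }\nu\in\Tan(f_n).$$
Hence $f_n\in O'$ for large $n$.

Finally let $g\in O'$ and $\alpha\in\Tan(g)$. Choose $\alpha_n\to\alpha$ with $H(\alpha_n)\to\hat H(\alpha)$. By \eqref{BR} there are $g'_n\to g$ and $\nu_n\in\Tan(g'_n)$ with $\|\nu_n-\alpha_n\|\to0$. Then $\nu_n\to\alpha$, and $H(\nu_n)\to\hat H(\alpha)$ by \eqref{normcont}. For large $n$, both $\nu_n$ and $\alpha$ lie in $U\cap Z$. Therefore $\hat H(\alpha)-H(\alpha)\le\eps$.
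\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
Assume (c). Let $R$ be the set of $(f_i)\in\cC$ such that every $\Tan(f_i)$ is a singleton and every $\Eq(f_i)$ is nonempty. It is residual, by (E) and by lemma \ref{lem:code} with $B$ a point. By theorem \ref{thm:transfer}, a generic game has $S(A)\subset R$. Each $\mu$ in the nonempty set $\Rel(A)$ then satisfies
$$\Eq(\psi_i^A(\mu))=\Tan(\psi_i^A(\mu))=\{\mu_i\}\qquad\text{for all }i.$$
So $\mu$ is a strict Nash equilibrium. The unique maximizer of an affine function on $K_i$ is an extreme point, so $\mu_i$ is ergodic. This proves (b), which clearly implies (a).

Assume (a). By lemma \ref{lem:necessary}, every player satisfies (D). Suppose that player $i$ violates (E). The set $\Sigma=\{f\in C(X_i):\Eq(f)\ne\emptyset\}$ is the projection of a Borel subset of $C(X_i)\times K_i$. It is therefore analytic and has the Baire property. Since it is not residual, it is meagre in some open ball $O$, with centre $f$ and radius $r$.

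Apply theorem \ref{thm:transfer} to the residual set $\{(f_j)\in\cC:f_i\notin\Sigma\cap O\}$. For a generic game with $\sup_x|A_i(x)-f(x_i)|<r$, every $\mu\in\Rel(A)$ has $\psi_i^A(\mu)\in O\setminus\Sigma$. Such a game has no Nash equilibrium at all. This contradicts (a), and proves (c).

The last assertion is lemma \ref{lem:baire}.
\end{proof}

\begin{corollary}\label{cor:examples}
Conditions {\rm(D)} and {\rm(E)} hold, for every $\theta\ge0$, if $T$ has the specification property and is a factor of a subshift on finitely many symbols. In particular, a generic game has an ergodic Nash equilibrium if each $T_i$ is either a full shift on at least two symbols or a topologically mixing $C^r$ interval map with $r>1$.
\end{corollary}

\begin{proof}
Specification implies entropy density \cite{PS}. The entropy function of a factor of a subshift is a difference of two bounded upper semicontinuous functions (see \cite{BD} and \cite[chapter 9]{Do}). It is therefore of Baire class one, and lemma \ref{lem:baire} applies. Topologically mixing interval maps have specification \cite{Bl}, and $C^r$ interval maps with $r>1$ have symbolic extensions \cite{DM}.
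\end{proof}

The word ``generic'' cannot be dropped here. For every finite $r$, Ruette \cite{Ru} constructed a mixing $C^r$ interval map with no measure of maximal entropy. If player $i$ uses this map and $\theta_i>0$, no game with $A_i=0$ has a Nash equilibrium.

\section{Lack of uniqueness}\label{sec:unique}

Souza \cite{So} gives an ergodic game with two strict equilibria. A generic game has many more.

\begin{theorem}\label{thm:cantor}
Consider $N\ge2$ players, none uniquely ergodic, all satisfying {\rm(D)} and {\rm(E)}. The Nash equilibria of a generic game form a Cantor set.
\end{theorem}

The next lemma splits an equilibrium in two by adding a small reward for coordination.

\begin{lemma}\label{lem:split}
Suppose that every player satisfies {\rm(D)}. Let $\bar\mu\in\Rel(A)$, let $\mathcal V\subset\mathbf K$ be a neighbourhood of $\bar\mu$, and let $0<\delta\le1$. There is a game $A'$ with $\|A'-A\|\le\delta$ such that every game close enough to $A'$ has at least two relaxed equilibria in $\mathcal V$.
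\end{lemma}

\begin{proof}
Put $f_i=\psi_i^A(\bar\mu)$. Choose $\rho>0$ such that $\mathcal V$ contains every $\nu\in\mathbf K$ with $\max_j|\nu_j-\bar\mu_j|<3\rho$. Choose $\kappa$ and $\eta$ with
$$0<\kappa<\min(1/4,\rho),\qquad 2N\|A\|\kappa\le\delta/16,\qquad\eta=\delta\kappa/20 .$$
Take closed balls $U_j\subset M_j$ about $\bar\mu_j$, of radius at most $\rho$, so small that for all $i$
\begin{align}
\|\psi_i^A(\nu)-f_i\|&\le\eta&&\text{for }\nu\in\textstyle\prod_jU_j,\label{small1}\\
|(\alpha-\alpha')(\psi_i^A(\nu)-f_i)|&\le\eta&&\text{for }\alpha,\alpha'\in U_i,\ \nu\in\mathbf M.\label{small2}
\end{align}
The second requirement can be met because $\psi_i^A(\mathbf M)$ is compact.

By lemma \ref{lem:markers}(b), the interior of $U_j$ contains distinct ergodic measures $e_j^0,e_j^1$ that are $\eta$-optimal for $f_j$. Let $u_j^0,u_j^1$ be the functions given by lemma \ref{lem:markers}(a) for $U_j$ and $\eta$. For $\nu_j\in K_j$ and $a\in\{0,1\}$, split the integral $\nu_j=\int\cE_n\,d\nu_j$ with weights $u_j^a$ and $1-u_j^a$. Since $U_j$ is closed and convex, we get
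\begin{equation}\label{decomp}
\nu_j=(1-s)\alpha+s\beta,\qquad s=1-\nu_j(u_j^a),\quad\alpha\in U_j,\quad\beta\in M_j .
\end{equation}
Define
$$Z^a=\{\nu\in\mathbf K:\nu_j(u_j^a)\ge1-\kappa\text{ for all }j\}.$$
The sets $Z^0$ and $Z^1$ are nonempty, compact, convex and disjoint. By \eqref{decomp} they lie in $\mathcal V$. By \eqref{decomp} and \eqref{small1},
\begin{equation}\label{small3}
\|\psi_i^A(\nu)-f_i\|\le\eta+2N\|A\|\kappa\le\delta/8\qquad(\nu\in Z^a).
\end{equation}

With indices taken modulo $N$, put
$$A_i'(x)=A_i(x)+\delta\sum_{a=0}^1u_i^a(x_i)\,u_{i+1}^a(x_{i+1}).$$
Then $\|A'-A\|\le\delta$. Let $\|A''-A'\|<\eta$ and $\nu\in Z^a$. We can write
$$\psi_i^{A''}(\nu)=f_i+g+\delta v+z,$$
where $g=\psi_i^A(\nu)-f_i$, $\|z\|<\eta$, and $v=cu_i^a+c'u_i^{1-a}$ with $1-\kappa\le c\le1$ and $0\le c'\le\kappa$.

Take $m\in\Tan(\psi_i^{A''}(\nu))$, and put $s=1-m(u_i^a)$ and $e=e_i^a$. Then
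\begin{align*}
\hat H_i(m)+m(f_i)-H_i(e)-e(f_i)&\le\eta,\\
(m-e)(g)&\le\eta+s\delta/4,\\
(m-e)(v)&\le c(1-s)+\kappa s-c(1-\eta)\le\eta-s/2,\\
(m-e)(z)&\le2\eta .
\end{align*}
The second line follows from \eqref{decomp} applied to $m$, together with \eqref{small2} and \eqref{small3}. Add the four lines, the third multiplied by $\delta$. The left side is nonnegative because $m\in\Tan(\psi_i^{A''}(\nu))$. Hence $0\le5\eta-s\delta/4$, that is, $s\le\kappa$.

Thus $\nu\mapsto\prod_i\Tan(\psi_i^{A''}(\nu))$ sends each $Z^a$ into itself. The fixed point theorem gives a relaxed equilibrium of $A''$ in each of them.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:cantor}]
Let $\mathcal V$ run over a countable base of $\mathbf K$. By lemma \ref{lem:split}, the games with exactly one relaxed equilibrium in $\mathcal V$ form a nowhere dense set. So, for a generic game, the nonempty compact set $\Rel(A)$ has no isolated points.

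By theorem \ref{thm:main}, generically $\Rel(A)=\Nash(A)$ and all equilibria are strict. Strictness implies that $\psi^A$ is injective on $\Nash(A)$. Hence $\Nash(A)$ is homeomorphic to $S(A)$, which is generically totally disconnected by theorem \ref{thm:transfer}.
\end{proof}

\section{Lipschitz games and a final example}\label{sec:lip}

This section uses only section \ref{sec:setup}. We return to the Lipschitz potentials of \cite{So} and ask for an equilibrium in every game. The relevant condition on a player is
\begin{itemize}
\item[(L)] $\Tan(f)=\Eq(f)$ for every Lipschitz function $f$.
\end{itemize}
It holds whenever $H$ is upper semicontinuous, and in particular when $\theta=0$ or $T$ is a shift or an expanding map. Let $Y=\{-1,1\}^{\mathbb N}$ be the full shift, with the metric $d(y,y')=2^{-\min\{k\ge1:\,y_k\ne y_k'\}}$.

\begin{theorem}\label{thm:lip}
Consider players with finite topological entropy whenever $\theta_i>0$.
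\begin{enumerate}
\item[a)] If every player satisfies {\rm(L)}, then every game with Lipschitz potentials has a Nash equilibrium.
\item[b)] Suppose that player $1$ does not satisfy {\rm(L)}, and that player $2$ uses the shift on $Y$ with $\theta_2=1$. Then some two-player game with Lipschitz potentials satisfying \eqref{mixed} has no Nash equilibrium.
\item[c)] Condition {\rm(L)} is strictly weaker than upper semicontinuity of $H$. It is strictly stronger than the existence of an equilibrium state for every Lipschitz potential.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a) and (b)]
(a) The functions $\psi_i^A(\mu)$ are Lipschitz, so $\Nash(A)=\Rel(A)$. This set is nonempty by lemma \ref{lem:rel}.

(b) Take a Lipschitz function $f$ and $\mu_0\in\Tan(f)\setminus\Eq(f)$. With the functions $g_k$ of section \ref{sec:setup}, put
$$G(x,y)=\sum_{k\ge1}4^{-k}\big(g_k(x)-\mu_0(g_k)\big)y_1y_{k+1},\qquad A_1=f+G,\qquad A_2=-G .$$
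The function $y_1y_{k+1}$ has Lipschitz constant at most $2^{k+2}$. So these potentials are Lipschitz and satisfy \eqref{mixed}. The integral of $G$ in $x$ against $\mu_0$ vanishes. So does its integral in $y$ against the uniform Bernoulli measure.

Suppose that $(\mu,\nu)$ is a Nash equilibrium, and put $I=\int G\,d\mu\,d\nu$. Optimality for the two players gives
$$H_1(\mu)+\mu(f)+I\ge\hat H_1(\mu_0)+\mu_0(f)=P(f),\qquad h(\nu)-I\ge\log2 .$$
The first inequality implies $I\ge0$, and the second implies $I\le0$. Hence $\mu\in\Eq(f)$, and the payoff of player $2$ is $\log2$.

Fix $k\ge1$ and $|t|<1$. Let $\nu_{k,t}$ be the law under which $y_1,\dots,y_k$ and the products $y_ly_{l+k}$, $l\ge1$, are independent, the former with mean $0$ and the latter with mean $t$. It is shift invariant and has entropy $\log2+O(t^2)$. The integral of $y_1y_{j+1}$ is $t^{j/k}$ if $k$ divides $j$, and is $0$ otherwise. So by playing $\nu_{k,t}$, player $2$ would receive
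$$\log2-4^{-k}(\mu-\mu_0)(g_k)\,t+O(t^2).$$
This is at most $\log2$ for both signs of $t$, so $\mu(g_k)=\mu_0(g_k)$. As $k$ is arbitrary, $\mu=\mu_0$. This contradicts $\mu_0\notin\Eq(f)$.
\end{proof}

Part (c) follows from two versions of one example, both with $\theta=1$. Let $\sigma$ be the shift on $\{0,1\}^{\mathbb N}$. For $n\ge2$, let $\Omega_n$ be the orbit of the periodic sequence $(0^{2n^2-b_n}1^{b_n})^\infty$, where
$$b_n=n^2\quad\text{(first version)},\qquad b_n=n^2+n\quad\text{(second version)}.$$
In both versions, mark $n^2+n$ of the $2n^2$ points of $\Omega_n$. These orbits accumulate only on the closed set $\Omega_\infty$ of sequences that change symbol at most once.

Let $\Lambda\subset[0,1]$ be the middle-third Cantor set, and let $\gamma:\Lambda\to\Lambda$ be the shift of its ternary digits. Put
$$Z_n=\Omega_n\times2^{-n}\Lambda,\qquad Z_\infty=\Omega_\infty\times\{0\},\qquad X=Z_\infty\cup\bigcup_{n\ge2}Z_n,$$
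with the sum of the metrics on the two factors. Define $T(\omega,2^{-n}z)=(\sigma\omega,2^{-n}\gamma z)$ if $\omega$ is a marked point of $\Omega_n$. At all other points put $T(\omega,z)=(\sigma\omega,z)$. Then $X$ is compact and each $Z_n$ is invariant, open and closed. The map $T$ is continuous, because the fibres shrink as $n\to\infty$.

\begin{proof}[Proof of (c)]
On each fibre of $Z_n$, the map $T^{2n^2}$ is a copy of $\gamma^{n^2+n}$. So entropy is upper semicontinuous on the invariant measures of $Z_n$. Its maximum there is $t_n\log2$, where $t_n=\frac12+\frac1{2n}$. The only ergodic measures on $Z_\infty$ are those at the fixed points $\bar0=(0^\infty,0)$ and $\bar1=(1^\infty,0)$. The measures of maximal entropy of the sets $Z_n$ converge to $m=(\delta_{\bar0}+\delta_{\bar1})/2$. Hence $\hat h(m)\ge\frac12\log2>h(m)$, and entropy is not upper semicontinuous on $X$.

Let $f$ be Lipschitz. The distances from the points of $\Omega_n$ to $\{0^\infty,1^\infty\}$ have a sum bounded independently of $n$. Therefore the pressure of $f$ on $Z_n$, which is attained, is
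$$P_n=t_n\log2+f(\bar0)+\frac{b_n}{2n^2}\big(f(\bar1)-f(\bar0)\big)+O(n^{-2}).$$
It converges to $P_\infty=\frac12\big(\log2+f(\bar0)+f(\bar1)\big)$. Also,
\begin{equation}\label{sup}
P(f)=\sup\{f(\bar0),f(\bar1),P_2,P_3,\dots\}.
\end{equation}

In the first version, $P_n-P_\infty=\frac{\log2}{2n}+O(n^{-2})$, so $P(f)>P_\infty$. Hence there is $n_0$ with $\sup_{n>n_0}P_n<P(f)$. Along any maximizing sequence, the mass of $\bigcup_{n>n_0}Z_n$ must tend to zero. Remove this mass and normalize. We get a maximizing sequence with the same limit, carried by $Z_\infty\cup Z_2\cup\dots\cup Z_{n_0}$. Entropy is upper semicontinuous on this subsystem, so the limit is an equilibrium state. Thus (L) holds.

In the second version, put $s=\log2+f(\bar1)-f(\bar0)$. Then
$$P_n=f(\bar0)+t_ns+O(n^{-2}).$$
If $s>0$, we have $P_n>P_\infty$ for large $n$. If $s\le0$, we have $f(\bar0)\ge P_\infty$. In both cases the supremum in \eqref{sup} is attained, so every Lipschitz potential has an equilibrium state.

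Now take $f(\omega,z)=-\omega_1\log2$ in the second version. Then $P_n=0$ for all $n$, and $P(f)=0$. Since $m(f)=-\frac12\log2$, we have $m\in\Tan(f)\setminus\Eq(f)$. Thus (L) fails.
\end{proof}

Applying part (b) to the second version gives a thermodynamic game with Lipschitz potentials satisfying \eqref{mixed}, in which each player has a best response to every strategy of the other, and which has no Nash equilibrium.

\begin{thebibliography}{BCMV}

\bibitem[BCMV]{BCMV} A. Bi\'s, M. Carvalho, M. Mendes and P. Varandas, A convex analysis approach to entropy functions, variational principles and equilibrium states, arXiv:2009.07212.

\bibitem[Bl]{Bl} A. M. Blokh, Decomposition of dynamical systems on an interval, \emph{Russian Math. Surveys} 38 (1983).

\bibitem[BJ]{BJ} T. Bousch and O. Jenkinson, Cohomology classes of dynamically non-negative $C^k$ functions, \emph{Invent. Math.} 148 (2002).

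\bibitem[BD]{BD} M. Boyle and T. Downarowicz, The entropy theory of symbolic extensions, \emph{Invent. Math.} 156 (2004).

\bibitem[Br]{Br} J. Br\'emont, Entropy and maximizing measures of generic continuous functions, \emph{C. R. Math. Acad. Sci. Paris} 346 (2008).

\bibitem[BR]{BR} A. Br\o ndsted and R. T. Rockafellar, On the subdifferentiability of convex functions, \emph{Proc. Amer. Math. Soc.} 16 (1965).

\bibitem[BPL]{BPL} J.-B. Bru, W. de Siqueira Pedra and A. O. Lopes, Abstract theory of Bogoliubov linearizations with application to nonlinear thermodynamic formalism, arXiv:2605.23576.

\bibitem[Co]{Co} H. Comman, Criteria for the density of the graph of the entropy map restricted to ergodic states, arXiv:1512.05858.

\bibitem[Do]{Do} T. Downarowicz, \emph{Entropy in Dynamical Systems}, Cambridge University Press, 2011.

\bibitem[DM]{DM} T. Downarowicz and A. Maass, Smooth interval maps have symbolic extensions: the antarctic theorem, \emph{Invent. Math.} 176 (2009).

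\bibitem[Gl]{Gl} I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, \emph{Proc. Amer. Math. Soc.} 3 (1952).

\bibitem[GW]{GW} S. Govindan and R. Wilson, Essential equilibria, \emph{Proc. Natl. Acad. Sci. USA} 102 (2005).

\bibitem[Is]{Is} R. B. Israel, Generic triviality of phase diagrams in spaces of long-range interactions, \emph{Comm. Math. Phys.} 106 (1986).

\bibitem[Me]{Me} C. Mendico, Differential $N$-players game: Nash equilibria and Mather measures, arXiv:2302.10689.

\bibitem[Mo]{Mo} I. D. Morris, Ergodic optimization for generic continuous functions, \emph{Discrete Contin. Dyn. Syst.} 27 (2010).

\bibitem[PM]{PM} S. Pavez-Molina, Generic rotation sets, \emph{Ergodic Theory Dynam. Systems} 42 (2022).

\bibitem[PS]{PS} C.-E. Pfister and W. G. Sullivan, Large deviations estimates for dynamical systems without the specification property. Application to the $\beta$-shifts, \emph{Nonlinearity} 18 (2005).

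\bibitem[Ru]{Ru} S. Ruette, Mixing $C^r$ maps of the interval without maximal measure, \emph{Israel J. Math.} 127 (2002).

\bibitem[So]{So} R. R. Souza, Ergodic and thermodynamic games, arXiv:1411.1092.

\bibitem[Wa]{Wa} P. Walters, Differentiability properties of the pressure of a continuous transformation on a compact metric space, \emph{J. London Math. Soc.} 46 (1992).

\bibitem[Wi]{Wi} R. Wilson, Computing equilibria of $N$-person games, \emph{SIAM J. Appl. Math.} 21 (1971).

\end{thebibliography}

\end{document}
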